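\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\risk}{\mathfrak R}
\newcommand{\one}{\mathbf 1}

\title{\large\bf The Minimax Rate of Matrix Completion with Smooth Non-linear Structure, for Every Shape, Sample Size and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Consider an $n\times p$ matrix whose rows lie on an $L$-smooth image of a $K$-dimensional cube, observed at $N$ random entries with noise level $\sigma$. Nuclear-norm penalization is known to be minimax optimal up to a logarithm when $n/p$ and $\sigma>0$ are held fixed. We determine the minimax risk up to constant factors, simultaneously for all $n$, $p$, $N$ and $\sigma\ge0$. For $n\vee p\le N\le np$, the risk has order $(p/N)^{2L/(2L+K)}+(n/N)\log(2+N/n)$ at a fixed noise level, and order $(p/N)^{\min(2L/K,1)}+n/N$ without noise. We show that the nuclear-norm soft-thresholding estimator can miss these rates by a polynomial factor, however it is tuned. For sufficiently tall matrices we give a polynomial-time estimator with risk $(n/N)^{1-\varepsilon}$, whatever the smoothness and the latent dimension.
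\end{quotation}

\section{Introduction}

In matrix completion one reconstructs a matrix from a random, possibly noisy, sample of its entries. Most of the theory assumes low rank. Under that assumption, nuclear-norm penalization is nearly rate optimal \citep{KLT}, and the logarithmic loss in the early bounds has since been removed \citep{Klopp,LW}.

A more flexible assumption is that each row is described by $K$ unobserved features, and each column is an unknown smooth function of them. Such a matrix can have full rank. It has good low-rank approximations, however, so spectral methods remain consistent \citep{Chatterjee,Xu,UT}. For functions with bounded derivatives of order $L$, \citet{XZWSS} proved that a nuclear-norm estimator has mean squared error
\begin{equation}\label{eq:old}
O_P\left(\left[\frac{(n\vee p)\log(n+p)}{N}\right]^{\frac{2L}{2L+K}}\right).
\end{equation}
They also proved a lower bound of the same form without the logarithm. Its constant tends to zero as $n/p\to\infty$ or $\sigma\to0$. The optimal rate was thus left open for data with many more subjects than variables, and for accurately measured data.

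The closest other work is that of \citet{KLTZ} on structured matrices, including mixtures and sparse dictionaries. Combined with piecewise polynomial approximation, their results give the exponents that we find at a fixed noise level. Their upper and lower bounds for completion differ by a logarithm of the dimensions, and they scale with $1+\sigma^2$ and $\sigma^2$ respectively. The division of the risk into a nonparametric term and a clustering term goes back to \citet{GLZ} and \citet{GLMZ}. The smooth models in those two papers, and in \citet{DM} and \citet{SPD}, attach latent features to the columns as well as the rows. Here the column functions are unrelated to one another.

We prove three results for the model of \citet{XZWSS}. (i) We find the minimax risk up to constants for all $n,p,N$ and $\sigma\ge0$, with no logarithmic gap for any $(L,K)$. This is our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}). (ii) We show that the exponent in \eqref{eq:old} cannot be improved for their estimator on tall matrices, even without noise (Theorem~\ref{thm:nuclear}). That estimator is therefore polynomially suboptimal in general. (iii) Our minimax estimator uses exhaustive search, but on sufficiently tall matrices a polynomial-time method comes arbitrarily close to the minimax exponent (Theorem~\ref{thm:poly}).

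\section{Methods}

\subsection{Problem setup}

Let $M=(m_{ij})\in\R^{n\times p}$, where $np\ge2$. We observe $N\ge1$ pairs $(\omega_t,y_t)$ with
\begin{equation}\label{eq:model}
y_t=M_{\omega_t}+\xi_t .
\end{equation}
The cells $\omega_t=(i_t,j_t)$ are drawn from the uniform distribution $\Pi$ on $[n]\times[p]$, the errors $\xi_t$ are $N(0,\sigma^2)$, and all these variables are independent. The loss is $\|\widehat M-M\|_\Pi^2=(np)^{-1}\|\widehat M-M\|_F^2$.

We write $\|\cdot\|_\infty$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_*$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $L,K,\gamma$ below, and may change between occurrences.

\subsection{Smoothly Embeddable Matrices}

Fix integers $L,K\ge1$ and $\gamma>0$, and put $\beta=2L/(2L+K)$.

\begin{condition}\label{cond}
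We have $\|M\|_\infty\le1$ and $m_{ij}=f_j(\theta_i)$, where $\theta_i\in[0,1]^K$ and each $f_j\in C^L([0,1]^K)$ has all partial derivatives of order $L$ bounded by $\gamma$ in absolute value.
\end{condition}

Let $\cM$ be the set of such matrices. Neither the $\theta_i$ nor the $f_j$ are known. This is the class of \citet{XZWSS}, with the entry bound made explicit; the constant in \eqref{eq:old} also depends on $\|M\|_\infty$. Any other entry bound reduces to $1$ by rescaling. The minimax risk is
\[
\risk=\inf_{\widehat M}\sup_{M\in\cM}\E\|\widehat M-M\|_\Pi^2 .
\]

The bound \eqref{eq:old} concerns the estimator of \citet{KLT},
\begin{equation}\label{eq:nuc}
\widehat M_\lambda=\arg\min_B\big\{\|B-R\|_\Pi^2+\lambda\|B\|_*\big\},\qquad R=\frac{np}{N}\sum_{t=1}^Ny_t\,\mathbf e_{i_t}\mathbf e_{j_t}^T .
\end{equation}
It soft-thresholds the singular values of $R$ at $\lambda np/2$.

\subsection{Approximating the Matrix Class}

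Approximation by a single low-rank matrix spends many parameters on every row. We use local approximations instead. Let $\phi(x)\in\R^D$ list the monomials of degree less than $L$ in $K$ variables. For $l\ge0$, partition $[0,1]^K$ into dyadic cubes of side $2^{-l}$, called cubes of level $l$, and put $\epsilon_l=2^{-lL}$.

\begin{lemma}\label{lem:approx}
Let $M\in\cM$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] For each cube $Q$ of level $l$ there are a matrix $T_Q\in\R^{D\times D}$ and vectors $v_{Q,j}$ with $\|v_{Q,j}\|_1\le C$ such that, whenever $\theta_i\in Q$,
\[
u_i:=T_Q\phi(\theta_i)\in[-1,1]^D\quad\text{and}\quad|m_{ij}-u_i^Tv_{Q,j}|\le C\epsilon_l\ \text{ for all }j.
\]
\item[(ii)] The class $\cM$ has an $\epsilon$-net $\cN(\epsilon)\subset\cM$ in $\|\cdot\|_\infty$ whose log-cardinality is at most
\[
H(\epsilon)=C\{p\,\epsilon^{-K/L}+n\log(2/\epsilon)\}.
\]
\item[(iii)] The rows of $M$ can be divided into at most $(C/\epsilon)^{D+K}$ classes, each of $\|\cdot\|_\infty$-diameter at most $\epsilon$.
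\end{enumerate}
\end{lemma}

In the other direction, $\cM$ contains every small matrix with few distinct rows.

\begin{lemma}\label{lem:embed}
There is $c_0\in(0,1/4]$, depending only on $L,K,\gamma$, with the following property. If $A$ has at most $k$ distinct rows and $\|A\|_\infty\le c_0k^{-L/K}$, then $A$ and $A+\frac12\one\one^T$ belong to $\cM$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:approx}.

\section{Consistency}

The optimal rate is the sum of a term due to noise and a term due to unseen entries. With $N_0=N\wedge np$, define
\begin{align}
S&=\min\left\{1,\ \frac{\sigma^2np}{N},\ \Big(\frac{\sigma^2p}{N}\Big)^{\frac{2L}{2L+K}}+\frac{\sigma^2n}{N}\log\Big(2+\frac{N}{\sigma^2n}\Big)\right\},\label{eq:S}\\
Z&=\Big(1-\frac1{np}\Big)^N\min\left\{1,\ \Big(\frac p{N_0}\Big)^{\min(2L/K,\,1)}+\frac n{N_0}\right\},\label{eq:Z}
\end{align}
where $S=0$ if $\sigma=0$. The first factor of $Z$ lies in $[1/4,1]$ when $N\le np$.

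\begin{theorem}\label{thm:upper}
For all $n,p,N$ and $\sigma\ge0$ there is an estimator $\widehat M$ such that
\[
\sup_{M\in\cM}\E\|\widehat M-M\|_\Pi^2\le C\,(S+Z),
\]
where $C$ depends only on $L,K,\gamma$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. For fixed $\sigma$ and $N\ge n\vee p$, the bound is at most a constant times $\{(n\vee p)/N\}^\beta$, so it always improves on \eqref{eq:old}. The larger gains have two sources. First, the nonparametric exponent applies only to $p/N$, and locating the rows on the manifold has a nearly parametric cost. Second, the exponent improves as the noise decreases.

When $K\ne2L$ and $N\le np$, the estimator is least squares over a net. We bound its error on the sample by $CS$. We then compare sampled and unsampled errors separately at each error magnitude, which avoids the factor $1+\sigma^2$. When $K=2L$, all magnitudes contribute equally and this argument loses a logarithm. We remove it by correcting the estimator at each scale with local interpolants, whose latent coordinates are selected on held-out data.

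These estimators are expensive to compute. The next result shows that, on tall matrices, almost the whole gain in the exponent is available efficiently. As for \eqref{eq:nuc}, we count a spectral decomposition as a polynomial-time operation.

\begin{theorem}\label{thm:poly}
Let $\varepsilon\in(0,1)$ and $\sigma\le\bar\sigma$. There are a constant $C_1$, depending only on $L,K,\gamma,\bar\sigma,\varepsilon$, and a randomized polynomial-time estimator $\widehat M$ with the following property. If $N\ge n$ and
\begin{equation}\label{eq:tall}
n\ge p\,(N/n)^{C_1}\log^3(n+p),
\end{equation}
then $\sup_{M\in\cM}\E\|\widehat M-M\|_\Pi^2\le C_1(n/N)^{1-\varepsilon}$.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The method estimates a subspace, groups similar rows, and averages within groups, as \citet{Kong} do for mixed regression. To compare two rows it projects a tensor power of their difference on a learned subspace. This idea is due to \citet{LL}, who use it for separated finite mixtures. Our rows have no separation and need not take few distinct values, so a single test can miss some distant pairs. We repeat it on the surviving pairs and show that a high moment of their distances contracts.

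\section{Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
For all $n,p,N$ and $\sigma\ge0$ we have $\risk\ge c\,(S+Z)$. Consequently
\[
\risk\asymp S+Z,
\]
with constants depending only on $L,K,\gamma$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses one family of matrices for each term. The family for $(\sigma^2p/N)^\beta$ is a version of the one in \citet{XZWSS}. Indeed, their lower bound has order $(p/N)^\beta$ once its dependence on $n/p$ is written out. The family for the logarithmic term follows the clustering bounds of \citet{GLZ} and \citet{KLTZ}. The families for $Z$ hide independent bits in blocks of cells that the sample may miss.

Our last result shows that the difference between \eqref{eq:old} and $S+Z$ cannot be closed by a better analysis or tuning of \eqref{eq:nuc}.

\begin{theorem}\label{thm:nuclear}
Let $0\le\sigma\le\bar\sigma$. There are $c_2,C_2>0$, depending only on $L,K,\gamma,\bar\sigma$, such that if $n\ge C_2p$ and $C_2n\le N\le np/2$, then
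\[
\sup_{M\in\cM}\E\inf_{\lambda\ge0}\|\widehat M_\lambda-M\|_\Pi^2\ge c_2\Big(\frac nN\Big)^{\frac{2L}{2L+K}} .
\]
\end{theorem}

See Appendix~\ref{app:nuclear}. The infimum is inside the expectation, so $\lambda$ may depend on both the data and $M$.

\section{Comparison of Rates}

Let $n\ge p$ and let $m=N/n\in[2,p]$ be the mean number of observations per row. In each of the following regimes, \eqref{eq:old} has order $(\log n/m)^{2L/(2L+K)}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Shape & Order of $\risk$, $\sigma=1$ & Order of $\risk$, $\sigma=0$\\
\hline
$n\asymp p$ & $m^{-2L/(2L+K)}$ & $m^{-\min(2L/K,1)}$\\
$n\ge p\,m^{K/(2L)}$ & $m^{-1}\log m$ & $m^{-1}$\\
\hline
\end{tabular}
\end{center}

For example, take $L=1$, $K=10$, $\sigma=1$, $n=p^2$ and $m\asymp p^a$ with $a>0$ small enough. The best-tuned estimator \eqref{eq:nuc} has worst-case risk at least of order $m^{-1/6}$. The minimax risk has order $m^{-1}\log m$, and Theorem~\ref{thm:poly} attains $m^{-0.99}$ in polynomial time.

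\section{Discussion}

The minimax risk over $\cM$ is now determined up to constants. Smoothness and latent dimension govern the cost of learning the columns. Their effect on the rate disappears once there are enough rows, and singular-value soft-thresholding does not benefit from this.

Some questions remain. The estimator of Theorem~\ref{thm:upper} uses the values of $L,K,\gamma$ and $\sigma$, and we have not studied adaptation. Theorem~\ref{thm:nuclear} concerns \eqref{eq:nuc} and not other programs involving the nuclear norm. Finally, we have not optimized the exponent in \eqref{eq:tall}, and we do not claim that the minimax rate is attainable in polynomial time at intermediate shapes or small noise levels.

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs of Lemmas~\ref{lem:approx} and~\ref{lem:embed}}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
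(i) Let $P_j$ be the Taylor polynomial of $f_j$ of degree $L-1$ at a point of $Q$. Then $|f_j-P_j|\le C\epsilon_l$ on $Q$. Among the vectors $\phi(\theta_i)$ with $\theta_i\in Q$, choose a basis $\phi(\theta_{i(1)}),\dots,\phi(\theta_{i(r)})$ of their span that has maximal volume. By Cramer's rule, $\phi(\theta_i)=\sum_su_{is}\phi(\theta_{i(s)})$ with $|u_{is}|\le1$, and the coordinates are linear in $\phi(\theta_i)$. Hence $P_j(\theta_i)=\sum_su_{is}P_j(\theta_{i(s)})$. Take $v_{Q,j}=(P_j(\theta_{i(s)}))_{s\le r}$, whose entries are bounded by $1+C$, and pad both vectors with zeros.

(ii) At level $0$ this gives
\begin{equation}\label{eq:rep}
m_{ij}=u_i^Tv_j+g_j(\theta_i),\qquad g_j=f_j-P_j .
\end{equation}
All partial derivatives of $g_j$ of orders $0,\dots,L$ are bounded by $C$. Such functions are $C$-Lipschitz, and they have a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-K/L}$ \citep[Theorem~2.7.1]{VW}. Approximate each $g_j$, $v_j$, $u_i$ and $\theta_i$ to accuracy $c\epsilon$. This covers $\cM$ by at most $e^{H(\epsilon)}$ balls of radius $\epsilon/2$. Select one element of $\cM$ from each ball that meets $\cM$.

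(iii) By \eqref{eq:rep}, row $i$ is a $C$-Lipschitz function, in $\|\cdot\|_\infty$, of $(u_i,\theta_i)\in[-1,1]^D\times[0,1]^K$. Partition this box into cubes of side $c\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Fix a smooth $\psi$ supported in $(-1/2,1/2)^K$ with $\psi(0)=1$. Put $g=\lceil k^{1/K}\rceil$ and divide $[0,1]^K$ into $g^K$ equal cubes. Assign to each distinct row $A^{(s)}$ the centre $z_s$ of its own cube, and use $z_s$ as the latent position of all rows equal to $A^{(s)}$. Set $f_j(x)=\sum_sA^{(s)}_j\psi(g(x-z_s))$. The summands have disjoint supports, so the derivatives of order $L$ are at most $Cg^L\|A\|_\infty\le\gamma$ if $c_0$ is small. Adding $1/2$ does not change them.
\end{proof}

\section{Deriving the Upper Bound}\label{app:upper}

We may assume $\sigma>0$. If $\sigma=0$, add artificial noise of variance so small that the resulting $S$ is at most $Z$; this is possible because $Z>0$. We may also assume $S<1$, since the zero estimator has loss at most $1$. Ties in all minimizations are broken by a fixed ordering.

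\subsection{Least Squares over a Net}

\begin{lemma}\label{lem:in}
Suppose \eqref{eq:model} is observed at fixed cells $\omega_1,\dots,\omega_{N'}$, with $N'\le N$. Let $\widetilde M$ minimize $\sum_t(y_t-B_{\omega_t})^2$ over $B\in\cN(\sqrt S)$. Then
\[
\frac1N\,\E\sum_{t\le N'}(\widetilde M-M)_{\omega_t}^2\le CS\qquad\text{for all }M\in\cM .
\]
\end{lemma}

\begin{proof}
Identify a matrix with its vector of values at the $N'$ cells. Choose $B$ in the net with $b:=|B-M|\le\sqrt{NS}$, and put $x=|\widetilde M-M|$. Let $W$ be the maximum of $|\langle\xi,B'-B\rangle|/|B'-B|$ over $B'$ in the net, with $0/0=0$. The definition of $\widetilde M$ gives $x^2\le b^2+2W(x+b)$, so $x\le b+2W$.

The Gaussian maximal inequality gives $\E W^2\le C\sigma^2H(\sqrt S)$. Also $\E W^2\le\sigma^2np$, since the vectors $B'-B$ lie in a space of dimension at most $np$. With $v=\sigma^2/N$, it remains to check that $v\min\{np,H(\sqrt S)\}\le CS$. This is clear if $S=vnp$, and the lemma is trivial if $S=1$. Otherwise $S$ equals the third expression in \eqref{eq:S}. Then $S\ge(vp)^\beta$ gives $vpS^{-K/(2L)}\le(vp)^\beta$, and $S\ge vn\log2$ gives $2/\sqrt S\le2+1/(vn)$. Thus $vH(\sqrt S)\le CS$.
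\end{proof}

\begin{lemma}\label{lem:finite}
Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let $\mathcal A$ be a finite family of events. Then $\E\max_{A\in\mathcal A}\{P(A)-2P_N(A)\}\le2N^{-1}\log|\mathcal A|$.
\end{lemma}

\begin{proof}
For each $A$,
\[
\E e^{NP(A)/2-NP_N(A)}=e^{NP(A)/2}\{1-(1-e^{-1})P(A)\}^N\le1 .
\]
Sum over $A$ and apply Jensen's inequality.
\end{proof}

From now on $\widetilde M$ is the estimator of Lemma~\ref{lem:in} computed from all $N$ observations, and $w=p/N$. Let $(\omega_0,y_0)$ be a further independent observation from \eqref{eq:model}.

\begin{lemma}\label{lem:out}
For every $T>0$,
\[
\E\min\{|\widetilde M_{\omega_0}-M_{\omega_0}|,T\}^2\le C\Big\{S+\frac nN+\int_0^{T\wedge2}x\min(1,wx^{-K/L})\,dx\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_\omega=|\widetilde M_\omega-M_\omega|\le2$ and fix $x\in(0,2]$. For $B\in\cN(x/4)$ let $A_B=\{\omega:|B_\omega-M_\omega|>3x/4\}$. Since $\widetilde M\in\cM$, some $B$ has $\|B-\widetilde M\|_\infty\le x/4$. For this $B$ we have $\{\Delta>x\}\subset A_B\subset\{\Delta>x/2\}$. With $\Pi_N$ the empirical measure of the cells, Lemma~\ref{lem:finite} gives
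\[
\E\,\Pi(\Delta>x)\le2\,\E\,\Pi_N(\Delta>x/2)+\min\{1,2H(x/4)/N\}.
\]
Multiply by $2x$ and integrate over $(0,T\wedge2]$. The first term contributes at most $8N^{-1}\E\sum_t\Delta_{\omega_t}^2$. This is at most $CS$ by Lemma~\ref{lem:in}, applied conditionally on the cells. For the second term, use the formula for $H$ and the finiteness of $\int_0^2x\log(8/x)\,dx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} when $N\le np$ and $K\ne2L$]
If $N\le n\vee p$, then $Z\ge1/4$ and the zero estimator suffices. Otherwise $w<1$. Take $T=2$ in Lemma~\ref{lem:out}. The integral is at most $Cw$ if $K<2L$. If $K>2L$, splitting it at $x=w^{L/K}$ bounds it by $Cw^{2L/K}$.
\end{proof}

\subsection{The Case $K=2L$}

Put $\Lambda=\max(D,2)$. Given a finite list of points $x_t\in[0,1]^K$, possibly with repetitions, call an index $t$ \emph{$l$-exposed} if there is no representation
\[
\phi(x_t)=\sum_{s\ne t}a_s\phi(x_s),\qquad\sum_s|a_s|\le\Lambda,
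\]
that uses only points in the level-$l$ cube of $x_t$. The next lemma plays the role of the classical packing bound for nearest-neighbour distances \citep[Chapter~2]{BD}. Its second step is the norming-set argument of scattered data approximation \citep[Chapter~3]{Wendland}.

\begin{lemma}\label{lem:exposed}
For every finite list, $\sum_{l\ge0}2^{-lK}\,\#\{t:t\text{ is $l$-exposed}\}\le C$.
\end{lemma}

\begin{proof}
Let $Q$ be a cube of level $l$. First, $Q$ contains at most $D$ indices that are $l$-exposed. Indeed, any $D+1$ of the vectors $\phi(x_t)$ satisfy a nontrivial linear relation. Solving for the one with the largest coefficient gives weights of absolute sum at most $D$.

Second, by equivalence of norms and scaling, there is an integer $r=r(L,K)$ with the following property. Every polynomial $P$ of degree less than $L$ oscillates by at most $\frac12\sup_Q|P|$ on each subcube of $Q$ of level $l+r$. Suppose that all subcubes of $Q$ of level $l+r+1$ are occupied, and let $x_t\in Q$. After deleting $t$, all subcubes of level $l+r$ are still occupied. Therefore
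\[
|P(x_t)|\le\sup_Q|P|\le2\max_{s\ne t,\ x_s\in Q}|P(x_s)|\qquad\text{for all such }P.
\]
By the Hahn--Banach theorem, evaluation at $x_t$ is a combination of these other evaluations with weights of absolute sum at most $2$. So $t$ is not $l$-exposed.

Thus a cube $Q$ containing an $l$-exposed index is occupied and has an empty subcube of level $l+r+1$. It therefore contains a maximal empty dyadic cube $W$ whose level is between $l+1$ and $l+r+1$. Charge $Q$ to $W$. Each $W$ is charged by at most $r+1$ cubes, each of volume at most $2^{(r+1)K}\operatorname{vol}(W)$. Maximal empty cubes are disjoint, so the sum in the lemma is at most $D(r+1)2^{(r+1)K}$.
\end{proof}

The next lemma produces a predictor at each scale without knowledge of the $\theta_i$.

\begin{lemma}\label{lem:scale}
Let $N\ge2$. There are a constant $b=b(L,K,\gamma)\ge1$ and estimators $G^1,G^2,\dots$ such that, for every $M\in\cM$,
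\[
\PP\big(|G^l_{\omega_0}-M_{\omega_0}|>3b\epsilon_l\big)\le C\Big(\pi_l+\frac{\sigma^4}{\epsilon_l^4}+\frac{nl}N\Big),
\]
where the numbers $\pi_l=\pi_l(M)\ge0$ satisfy $\sum_l2^{-lK}\pi_l\le Cw$.
\end{lemma}

\begin{proof}
Let $N_1=\lfloor N/2\rfloor$ and fix $l\ge1$. A \emph{candidate} assigns to each row $i$ a level-$l$ cube $Q_i$ and a vector $u_i'\in(\epsilon_l\mathbb Z\cap[-1,1])^D$. There are at most $e^{Cnl}$ candidates. Given a candidate and a cell $(i,j)$, call weights $(a_t)_{1\le t\le N_1}$ \emph{admissible} if they are supported on $\{t:j_t=j,\ Q_{i_t}=Q_i\}$ and
\[
\|a\|_1\le\Lambda,\qquad\Big\|u_i'-\sum_ta_tu'_{i_t}\Big\|_\infty\le(1+\Lambda)\epsilon_l .
\]
The candidate predicts $G_{ij}=\sum_ta_ty_t$, using the admissible weights of least Euclidean norm. It predicts $0$ if there are none. The weights do not depend on the noise. Let $G^l$ be the candidate predictor with the fewest indices $t>N_1$ for which $|G_{\omega_t}-y_t|>2b\epsilon_l$.

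For the analysis, fix a representation of $M$. For each column $j$, form the list of points $\theta_{i_t}$ with $0\le t\le N_1$ and $j_t=j$. Let $\pi_l$ be the probability that index $0$ is $l$-exposed in its list. Summing Lemma~\ref{lem:exposed} over the $p$ lists and using exchangeability gives $(N_1+1)\sum_l2^{-lK}\pi_l\le Cp$.

Consider the candidate in which $Q_i\ni\theta_i$ and $u_i'$ is a nearest grid point to the vector $u_i$ of Lemma~\ref{lem:approx}(i). Call its predictor $G^*$. If index $0$ is not $l$-exposed, applying $T_Q$ to its representation shows that admissible weights exist for $\omega_0$. Any admissible weights for a cell $(i,j)$ satisfy $\|u_i-\sum_ta_tu_{i_t}\|_\infty\le2(1+\Lambda)\epsilon_l$. Lemma~\ref{lem:approx}(i) then gives
\[
\Big|m_{ij}-\sum_ta_tm_{i_tj}\Big|\le b\epsilon_l
\]
for a suitable constant $b\ge1$. Given the cells, $\sum_ta_t\xi_t-\xi_0$ is centred Gaussian with variance at most $(1+\Lambda^2)\sigma^2$. Markov's inequality for its fourth power yields
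\[
\PP(|G^*_{\omega_0}-y_0|>2b\epsilon_l)\le\pi_l+C\sigma^4/\epsilon_l^4 .
\]
Now apply Lemma~\ref{lem:finite} to the held-out observations, conditionally on the first $N_1$. By the choice of $G^l$,
\[
\PP(|G^l_{\omega_0}-y_0|>2b\epsilon_l)\le2\,\PP(|G^*_{\omega_0}-y_0|>2b\epsilon_l)+Cnl/N .
\]
Adding $\PP(|\xi_0|>b\epsilon_l)\le3\sigma^4/\epsilon_l^4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} when $N\le np$ and $K=2L$]
As before, assume $N>n\vee p$. Put $\epsilon_*=\sqrt w\,(1+\sigma^2/w)$. Let $l_0$ be the largest $l\ge0$ with $\epsilon_l\ge\epsilon_*$, or $0$ if there is none. In both cases $\epsilon_{l_0}\le2^L\epsilon_*$.

We combine the scales in the spirit of \citet{Lepski}. Set $G^0=0$. For a cell $\omega$, let $I_l=[G^l_\omega-3b\epsilon_l,\,G^l_\omega+3b\epsilon_l]$. Define $\widehat M_\omega$ by projecting $\widetilde M_\omega$ successively on $I_{l_0},I_{l_0-1},\dots,I_0$.

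Projection on an interval containing $M_\omega$ does not increase the error, and leaves it at most the length of that interval. The interval $I_0$ always contains $M_\omega$. Considering the smallest $l$ for which $M_\omega\notin I_l$, if there is one, we obtain
\[
(\widehat M_\omega-M_\omega)^2\le\min\{|\widetilde M_\omega-M_\omega|,6b\epsilon_{l_0}\}^2+\sum_{l=1}^{l_0}(6b\epsilon_{l-1})^2\,\one\{M_\omega\notin I_l\}.
\]
Take expectations at $\omega=\omega_0$. Since $\epsilon_l^2=2^{-lK}$, Lemma~\ref{lem:scale} bounds the expected sum by
\[
C(w+\sigma^4/\epsilon_*^2+n/N)\le C(w+n/N).
\]
For the first term use Lemma~\ref{lem:out}. The integral there is at most
\[
\int_0^{C\epsilon_*}x\min(1,w/x^2)\,dx\le Cw+w\log(1+\sigma^2/w)\le Cw+\sigma\sqrt w .
\]
Finally, $\beta=1/2$, $N\le np$ and $S<1$ imply $S\ge\min(\sigma^2,\sigma\sqrt w)$. Hence $\sigma\sqrt w\le S+w$, and the risk is at most $C(S+w+n/N)\le C(S+Z)$.
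\end{proof}

\subsection{Samples Larger than the Matrix}

\begin{proof}[Proof of Theorem~\ref{thm:upper} when $N>np$]
Let $\mu=N/(np)$, and let $S',Z'$ be the values of $S,Z$ at sample size $np$. From \eqref{eq:S}, $S'\le\mu S$. Let $N_\omega$ be the number of observations at $\omega$. We use a different estimator on each of three sets of cells.

\emph{Cells with $N_\omega\ge\mu/2$.} Use $\widetilde M$. By Lemma~\ref{lem:in}, these cells contribute at most $(2/N)\,\E\sum_\omega N_\omega(\widetilde M-M)_\omega^2\le CS$ to the risk.

\emph{Cells with $1\le N_\omega<\mu/2$.} Let $\Omega$ be the set of sampled cells. Keep only the first observation at each cell of $\Omega$, and use the estimator of Lemma~\ref{lem:in} with $np$ in place of $N$. Given $\omega_1,\dots,\omega_N$, its mean squared error at $\omega$ is a function $g_\omega(\Omega)$ of $\Omega$ alone, and $(np)^{-1}\sum_{\omega\in\Omega}g_\omega(\Omega)\le CS'$.

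Let $F$ be the fraction of cells in $\Omega$ with $N_\omega<\mu/2$. Given $\Omega$, the counts on $\Omega$ are exchangeable, so $\PP(N_\omega<\mu/2\mid\Omega)=\E(F\mid\Omega)$ for each $\omega\in\Omega$. The contribution to the risk is therefore at most $CS'\,\E F$. Now $F$ is at most the fraction of all $np$ cells with $N_\omega<\mu/2$. Chebyshev's inequality gives $\E F\le4/\mu$, so the contribution is at most $CS$.

\emph{Cells with $N_\omega=0$.} Use the estimator already constructed for sample size $np$, applied to the first $np$ observations. Independently of these, the remaining observations miss a given cell with probability $q'=(1-1/(np))^{N-np}\le e^{1-\mu}$. The contribution is at most $Cq'(S'+Z')$. Here $q'Z'=Z$ and $q'S'\le\mu e^{1-\mu}S\le S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

In this appendix constants may also depend on $\bar\sigma$ and $\varepsilon$. We need two tools.

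\begin{proposition}[{\citealp[Theorem~I]{Tropp}}]\label{prop:tropp}
Let $W_i$ be independent centred $p\times p$ random matrices, and let $V=\max\{\|\sum_i\E W_iW_i^T\|_{op},\|\sum_i\E W_i^TW_i\|_{op}\}$. For an absolute constant $C$,
\[
\E\Big\|\sum_iW_i\Big\|_{op}\le C\sqrt{V\log(2p)}+C\log(2p)\big(\E\max_i\|W_i\|_{op}^2\big)^{1/2}.
\]
\end{proposition}

\begin{lemma}\label{lem:pca}
Let $\Sigma=\sum_iw_ix_ix_i^T$ with $w_i\ge0$, and let $\widehat\Sigma$ be symmetric. Let $P$ project on $r$ leading eigenvectors of $\widehat\Sigma$, with $P=I$ if the dimension is at most $r$. For every subspace $U$ of dimension at most $r$,
\[
\sum_iw_i|x_i-Px_i|^2\le\sum_iw_i\operatorname{dist}(x_i,U)^2+2r\|\widehat\Sigma-\Sigma\|_{op}.
\]
\end{lemma}

\begin{proof}
Assume $P\ne I$. Enlarge $U$ to dimension $r$, and let $P_U$ be its projection. Then $\operatorname{tr}\{(P_U-P)\widehat\Sigma\}\le0$ and $\|P_U-P\|_*\le2r$. Hence $\operatorname{tr}\{(P_U-P)\Sigma\}\le2r\|\widehat\Sigma-\Sigma\|_{op}$.
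\end{proof}

\subsection{The Estimator}

Put $m=N/n$ and $\kappa=D+K$, and define
\begin{gather*}
h=\lceil6(\kappa+2)/\varepsilon\rceil,\qquad k=\lceil m^{\kappa+1}\rceil,\qquad T=\lceil h\log_2(4m)\rceil,\qquad B=3hT+3,\\
b=\frac m{2B},\qquad\nu=\frac{1+\bar\sigma^2}b,\qquad\tau=k^2m^2(3\nu)^h .
\end{gather*}
If $m$ is below a large constant, output zero. We may thus assume that $m$ is large. In particular $b\ge1$ and $1/m\le\nu\le1$.

Draw $N'\sim\text{Poisson}(N/2)$. If $N'>N$, output zero. This event has probability at most $2/N$, so it adds at most $2/m$ to the risk, and we may analyse the procedure as if observations never ran out. Assign each of the first $N'$ observations to one of $B$ batches uniformly at random. Each row then has a $\text{Poisson}(b)$ sample in each batch, independently across rows and batches.

Let $r_i=p^{-1/2}(m_{ij})_{j\le p}$, so that $|r_i|\le1$. From any batch form
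\[
a_i=\frac{\sqrt p}b\sum_{t\text{ in the batch}:\ i_t=i}y_t\mathbf e_{j_t}.
\]
Then $\E a_i=r_i$ and $\operatorname{Cov}(a_i)=b^{-1}\operatorname{diag}(m_{ij}^2+\sigma^2)_{j\le p}\preceq\nu I$. Each batch is used only once in the following steps.

\begin{enumerate}
\item \emph{Reduce the dimension.} From two batches form the symmetric part of $n^{-1}\sum_ia_ia_i'^T$. Let $P_0$ project on its $k$ leading eigenvectors. In all later batches replace $a_i$ by $P_0a_i$.
\item \emph{Discard distant pairs.} Start with $\cE=[n]^2$ and repeat the following $T$ times. From $3h$ batches form, for each $(i,i')\in\cE$, three independent copies $A_{ii'},A'_{ii'},A''_{ii'}$ of the vector $\bigotimes_{s=1}^h(a_i^{(s)}-a_{i'}^{(s)})$, where $s$ indexes batches. Let $P$ project on the $k^2$ leading eigenvectors of the symmetric part $\widehat\Sigma$ of $n^{-2}\sum_{\cE}A_{ii'}A_{ii'}'^T$. Delete from $\cE$ all pairs with $|PA''_{ii'}|^2>\tau$.
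\item \emph{Average.} Let $\cE_i=\{i':(i,i')\in\cE\}$. If $|\cE_i|\ge n/(2km)$, let $\hat r_i$ be the mean of $a_{i'}$ over $i'\in\cE_i$ in the last batch. Otherwise let $\hat r_i=0$. Row $i$ of $\widehat M$ is $\sqrt p\,\hat r_i$.
\end{enumerate}

In a basis of the range of $P_0$, the tensors have at most $k^h$ coordinates. Under \eqref{eq:tall} with $C_1$ large we have $k^h\le n$, so the running time is polynomial.

\subsection{Bounding the Risk}

By Lemma~\ref{lem:approx}(iii), the $r_i$ fall into at most $k$ classes of Euclidean diameter at most $1/m$. Fix a representative of each class.

\emph{Step 1.} Apply Proposition~\ref{prop:tropp} to $W_i=a_ia_i'^T-r_ir_i^T$. We have $V\le n(1+\nu p)(1+\nu)\le4np$. Also $|a_i|\le\sqrt p\,\zeta_i$, where $\zeta_i$ is $b^{-1}$ times the sum of $|y_t|$ over row $i$ of the batch. For a generic response $y$ in that row, $b\ge1$ gives
\[
\E e^{\zeta_i}=\exp\{b\,\E(e^{|y|/b}-1)\}\le\exp\{\E(e^{|y|}-1)\}\le C .
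\]
Thus $\E\max_i\|W_i\|_{op}^2\le Cp^2\log^4(n+p)$. By \eqref{eq:tall}, $\E\|n^{-1}\sum_iW_i\|_{op}\le Cm^{-C_1/2}$. Apply Lemma~\ref{lem:pca} with $U$ spanned by the representatives. For $C_1$ large this gives
\begin{equation}\label{eq:step1}
\E\,\frac1n\sum_i|r_i-P_0r_i|^2\le m^{-2}+Ckm^{-C_1/2}\le\frac Cm .
\end{equation}
From now on condition on $P_0$ and write $r_i$ for $P_0r_i$. The bounds on norms, class diameters and covariances remain valid, and the dimension is at most $k$.

\emph{Step 2.} For a pair $(i,i')$ write $d=r_i-r_{i'}$ and $A=A_{ii'}$. Independence of the batches gives $\E A=d^{\otimes h}$ and $\E AA^T\preceq(dd^T+2\nu I)^{\otimes h}$. Expanding the tensor power,
\begin{equation}\label{eq:mom}
\|\E AA^T\|_{op}\le(|d|^2+2\nu)^h,\qquad\|\operatorname{Cov}A\|_{op}\le(|d|^2+2\nu)^h-|d|^{2h}.
\end{equation}
A pair within one class has $|d|^2\le\nu$, and therefore $\E|PA''|^2\le k^2(3\nu)^h=\tau/m^2$. The probability that it is ever deleted is at most $T/m^2$.

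We next show that $\Phi=n^{-2}\sum_{\cE}|d|^{2h}$ contracts. Condition on the state at the start of a round, and let $\Sigma=n^{-2}\sum_\cE d^{\otimes h}(d^{\otimes h})^T=\E\widehat\Sigma$. Each pair shares a row with at most $4n$ pairs, and $\E\|AA'^T\|_F^2\le(4+2\nu k)^{2h}\le(6k)^{2h}$. Hence $\E\|\widehat\Sigma-\Sigma\|_F^2\le4(6k)^{2h}/n$.

Let $\bar d$ be the difference of the representatives of the classes of $i$ and $i'$. Then $|d-\bar d|\le2/m$. With $x=\max(|d|,\sqrt\nu)\ge m^{-1/2}$ and $m$ large,
\[
|d^{\otimes h}-\bar d^{\otimes h}|\le(x+2/m)^h-x^h\le\{(1+2m^{-1/2})^h-1\}x^h\le x^h/\sqrt8 .
\]
The vectors $\bar d^{\otimes h}$ span a space of dimension at most $k^2$. Lemma~\ref{lem:pca} now gives
\begin{equation}\label{eq:resid}
\E\,n^{-2}\sum_\cE|(I-P)d^{\otimes h}|^2\le\frac{\Phi+\nu^h}8+\frac{4k^2(6k)^h}{\sqrt n}\le\frac\Phi8+\tau .
\end{equation}
The last inequality uses $\tau\ge m^{-h}$ and \eqref{eq:tall} with $C_1$ large.

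Given $P$, divide the pairs of $\cE$ into three groups.
\begin{itemize}
\item Pairs with $|d|^{2h}\le8\tau$ contribute at most $8\tau$ to $\Phi$.
\item Other pairs with $|(I-P)d^{\otimes h}|^2>|d|^{2h}/2$ contribute at most $\Phi/4+2\tau$ in expectation, by \eqref{eq:resid}.
\item For each remaining pair let $z=Pd^{\otimes h}/|Pd^{\otimes h}|$. The variable $\langle z,A''\rangle$ has mean at least $|d|^h/\sqrt2$. Since $|d|^{2h}>8\tau$, we have $2\nu\le m^{-2/h}|d|^2$. By \eqref{eq:mom}, its variance is at most $|d|^{2h}/32$ for large $m$. The pair survives only if $\langle z,A''\rangle\le\sqrt\tau\le|d|^h/\sqrt8$. By Chebyshev's inequality this has probability at most $1/4$.
\end{itemize}
So the conditional expectation of $\Phi$ after the round is at most $\Phi/2+10\tau$. Initially $\Phi\le4^h$. After $T$ rounds,
\begin{equation}\label{eq:phi}
\E\Phi\le m^{-h}+20\tau\le21\tau .
\end{equation}

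\emph{Step 3.} At most $n/m$ rows lie in classes of size less than $n/(km)$. Any other row has $|\cE_i|<n/(2km)$ only if it loses more than half of its class. By Markov's inequality this has probability at most $2T/m^2$. The rows estimated by zero therefore contribute at most $C/m$ to $\E\,n^{-1}\sum_i|\hat r_i-r_i|^2$.

For the other rows, condition on the final $\cE$. The total variance of $\hat r_i$ is at most $k\nu/|\cE_i|\le2k^2m/n\le1/m$. By Jensen's inequality, its squared bias is at most
\[
\frac1{|\cE_i|}\sum_{i'\in\cE_i}|r_i-r_{i'}|^2\le\Big(\frac{2km}n\sum_{i'\in\cE_i}|r_i-r_{i'}|^{2h}\Big)^{1/h}.
\]
Average over $i$, take expectations, and use Jensen's inequality again with \eqref{eq:phi}. The bias contributes at most
\[
(42\,km\tau)^{1/h}=3\nu(42k^3m^3)^{1/h}\le C\,\frac{\log m}m\,m^{3(\kappa+2)/h}\le Cm^{-1+\varepsilon}.
\]
Adding \eqref{eq:step1} and enlarging $C_1$ proves the theorem. \qed

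\section{Deriving the Minimax Lower Bound}\label{app:lower}

Put $v=\sigma^2/N$. For $\sigma>0$, the Kullback--Leibler divergence between the laws of the data under $M$ and $M'$ is $\|M-M'\|_\Pi^2/(2v)$. We use the inequalities of Pinsker and Fano and the Varshamov--Gilbert bound \citep[Chapter~2]{Tsybakov}. The following lemma is a form of Assouad's method.

\begin{lemma}\label{lem:blocks}
Consider $J$ disjoint blocks of $s$ cells each. Suppose $\cM$ contains every matrix that is constant on each block, with value $0$ or $\delta$, and is zero elsewhere. Then
\[
\risk\ge\frac{\delta^2Js}{8np}\Big(1-\frac s{np}\Big)^N .
\]
If moreover $\delta^2\le vnp/s$, then $\risk\ge\delta^2Js/(16np)$.
\end{lemma}

\begin{proof}
Choose the block values independently and uniformly. Fix a block and condition on the other values. If the two possible laws of the data have total variation distance $d$, each cell of the block has Bayes risk at least $\delta^2(1-d)/8$. The two laws agree on the event that the block is not sampled, so $1-d\ge(1-s/(np))^N$. Under the additional assumption their divergence is at most $1/2$, so $d\le1/2$.
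\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All the matrices below belong to $\cM$ by Lemma~\ref{lem:embed}. In the first two parts we assume $\sigma>0$.

\emph{Noise in the columns.} Let $k=\min\{n,\lceil(vp)^{-K/(2L+K)}\rceil\}$. Form $k$ disjoint groups of $s=\lfloor n/k\rfloor$ rows. The blocks are the intersections of a group with a column. They cover at least half the cells, and the resulting matrices have at most $k+1$ distinct rows. Lemma~\ref{lem:blocks} with $\delta^2=\min\{c_0^2(k+1)^{-2L/K},vkp\}$ gives
\begin{equation}\label{eq:lb1}
\risk\ge c\min\{1,\ vnp,\ (vp)^\beta\}.
\end{equation}

\emph{Noise in the rows.} Put $u=vn$. We claim that
\begin{equation}\label{eq:lb2}
\risk\ge c\min\{1,\ up,\ u\log(2+1/u)\}.
\end{equation}
Let $k=\lfloor\min(2^{p/8},u^{-K/(4L)})\rfloor$. If $k<4$, then $p<16$ or $u\ge c$, and the minimum in \eqref{eq:lb2} is at most $C\min(1,u)$. In that case apply Lemma~\ref{lem:blocks} with the whole rows as blocks and $\delta^2=\min(c_0^22^{-2L/K},u)$.

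If $k\ge4$, then $u<1$ and $p\ge16$. By the Varshamov--Gilbert bound, there are $k$ words in $\{0,1\}^p$ at pairwise Hamming distance at least $p/8$. Let $\delta^2=\min\{c_0^2k^{-2L/K},\frac12u\log k\}$, and choose each row independently as $\delta$ times a uniformly random word. Given the other rows, the $k$ hypotheses for one row have pairwise divergences at most $\delta^2/(2u)\le\frac14\log k$. By Fano's inequality, any decoder errs with probability at least $1-\frac14-\log2/\log k\ge\frac14$. When nearest-word decoding of an estimated row errs, the squared error on that row is at least $\delta^2p/32$. Hence $\risk\ge\delta^2/128$. Now \eqref{eq:lb2} follows from
\[
k^{-2L/K}\ge\sqrt u\ge cu\log(2+1/u),\qquad\log k\ge c\min\{p,\log(2+1/u)\}.
\]
Together, \eqref{eq:lb1} and \eqref{eq:lb2} give $\risk\ge cS$.

\emph{Unseen entries.} Let $q=(1-1/(np))^N$ and $s_0=\max\{1,\lfloor np/(2N)\rfloor\}$. Then $s_0\ge np/(4N_0)$, and $(1-s/(np))^N\ge q/2$ for $1\le s\le s_0$. We use the first bound of Lemma~\ref{lem:blocks}.

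First take one block in each row, consisting of its first $s_0\wedge p$ cells. There are at most two distinct rows, so $\delta$ may be a constant. This gives $\risk\ge cq\min(1,n/N_0)$.

Next let $s=s_0\wedge n$, form $k\le\lfloor n/s\rfloor$ disjoint groups of $s$ rows, and take their intersections with the columns as blocks. With $\delta=c_0(k+1)^{-L/K}$ we get $\risk\ge cqk^{1-2L/K}s/n$. The choices $k=1$ and $k=\lfloor n/s\rfloor$ give
\[
\risk\ge cq\min(1,p/N_0)\qquad\text{and}\qquad\risk\ge cq\min(1,p/N_0)^{2L/K}.
\]
These three bounds imply $\risk\ge cZ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nuclear}}\label{app:nuclear}

Put $m=N/n$, $\rho=N/(np)\le1/2$ and $\tau_0^2=n/\rho=np/m$. We first choose a small constant $\eta\in(0,1)$, and then take $C_2$ large.

\emph{The matrix.} Let $k$ be a power of two with $m^{K/(2L+K)}\le k<2m^{K/(2L+K)}$. Then $k\le2m\le p\le n/2$. Put $\delta^2=\eta k/m$, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. Form $A\in\R^{n\times p}$ from a $\lfloor n/(2k)\rfloor\times\lfloor p/k\rfloor$ array of copies of the $2k\times k$ matrix $\delta\binom{\mathsf H}{-\mathsf H}$, padded with zeros.

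The matrix $A$ has at most $2k+1$ distinct rows, zero column sums, and $k$ equal nonzero singular values. With $a=\|A\|_F$,
\[
\tfrac14\eta k\tau_0^2\le a^2\le\eta k\tau_0^2,\qquad\|A^TA\|_F^2=a^4/k .
\]
For $C_2$ large we have $\eta k\ge4$, so $\tau_0\le a\le\sqrt p\,\tau_0$. Let $M_0=\frac12\one\one^T$ and $M=M_0+A$. Since $k/m\asymp m^{-\beta}\asymp k^{-2L/K}$, Lemma~\ref{lem:embed} shows that $M\in\cM$ for small $\eta$. Its entries lie in $[1/4,3/4]$.

\emph{Two properties of the data.} Because $M_0^TA=0$, we have $\E R^TA=A^TA$. Summing the variances of the $N$ independent terms in $R^TA$,
\[
\E\|R^TA\|_F^2\le\frac{a^4}k+(1+\bar\sigma^2)\frac pn\,a^2\tau_0^2\le2\eta a^2\tau_0^2
\]
for $C_2$ large. So $\|R^TA\|_F\le4\sqrt\eta\,a\tau_0$ with probability at least $7/8$.

Let $U\le N$ count the sampled cells at which the errors have a nonnegative sum. Then $\E U\ge\frac12np(1-e^{-\rho})\ge3N/8$, so $\PP(U\ge N/8)\ge1/4$. At each such cell, $R_\omega-M_\omega\ge M_\omega(\rho^{-1}-1)\ge1/(8\rho)$. Since $N/\rho^2=p\tau_0^2$, the inequalities
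\begin{equation}\label{eq:event}
\|R^TA\|_F\le4\sqrt\eta\,a\tau_0,\qquad\|R-M\|_F\ge\sqrt p\,\tau_0/23
\end{equation}
hold together with probability at least $1/8$.

\emph{Every threshold fails.} Assume \eqref{eq:event}, and let $\tau=\lambda np/2$. If $\tau\le\tau_0/46$, then $\|\widehat M_\lambda-R\|_F\le\sqrt p\,\tau$ gives
\[
\|\widehat M_\lambda-M\|_F\ge\sqrt p\,\tau_0/46\ge a/46 .
\]
Now let $\tau>\tau_0/46$, and suppose that $\|\widehat M_\lambda-M\|_F\le a/2$. Then $\langle\widehat M_\lambda,A\rangle\ge a^2/2$ and $\|\widehat M_\lambda-M_0\|_F\le3a/2$. Write $s_j(\cdot)$ for the ordered singular values. We have $\widehat M_\lambda=RW$, where $W$ is symmetric with eigenvalues
\[
(1-\tau/s_j(R))_+\le\min\{1,\ s_j(\widehat M_\lambda)/\tau\}.
\]
Since $M_0$ has rank one, the Eckart--Young theorem gives $\sum_{j\ge2}s_j(\widehat M_\lambda)^2\le(3a/2)^2$. Hence $\|W\|_F\le1+69a/\tau_0\le70a/\tau_0$, and
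\[
\frac{a^2}2\le\langle\widehat M_\lambda,A\rangle=\langle W,R^TA\rangle\le280\sqrt\eta\,a^2 .
\]
This is impossible for small $\eta$.

Thus, with probability at least $1/8$, every $\lambda\ge0$ satisfies $\|\widehat M_\lambda-M\|_\Pi^2\ge a^2/(46^2np)\ge c\,m^{-\beta}$. \qed

\begin{thebibliography}{99}

\bibitem[Biau and Devroye(2015)]{BD}
Biau, G. and L. Devroye (2015). {\em Lectures on the Nearest Neighbor Method}. Springer.

\bibitem[Chatterjee(2015)]{Chatterjee}
Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. {\em Ann. Statist.} 43, 177--214.

\bibitem[Donier-Meroz et~al.(2023)]{DM}
Donier-Meroz, E., A.~S. Dalalyan, F. Kramarz, P. Chon\'e, and X. D'Haultf{\oe}uille (2023). Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590.

\bibitem[Gao et~al.(2016)]{GLMZ}
Gao, C., Y. Lu, Z. Ma, and H.~H. Zhou (2016). Optimal estimation and completion of matrices with biclustering structures. {\em J. Mach. Learn. Res.} 17. arXiv:1512.00150.

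\bibitem[Gao et~al.(2015)]{GLZ}
Gao, C., Y. Lu, and H.~H. Zhou (2015). Rate-optimal graphon estimation. {\em Ann. Statist.} 43, 2624--2652.

\bibitem[Klopp(2015)]{Klopp}
Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. {\em Electron. J. Stat.} 9, 2348--2369.

\bibitem[Klopp et~al.(2019)]{KLTZ}
Klopp, O., Y. Lu, A.~B. Tsybakov, and H.~H. Zhou (2019). Structured matrix estimation and completion. {\em Bernoulli} 25. arXiv:1707.02090.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
Koltchinskii, V., K. Lounici, and A.~B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\em Ann. Statist.} 39, 2302--2329.

\bibitem[Kong et~al.(2020)]{Kong}
Kong, W., R. Somani, Z. Song, S. Kakade, and S. Oh (2020). Meta-learning for mixed linear regression. In {\em ICML}. arXiv:2002.08936.

\bibitem[Lepski(1990)]{Lepski}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.} 35, 454--466.

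\bibitem[Li and Liu(2022)]{LL}
Li, J. and A. Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. In {\em STOC}. arXiv:2112.00706.

\bibitem[Liu and Weng(2024)]{LW}
Liu, D. and H. Weng (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

\bibitem[Sadhukhan et~al.(2024)]{SPD}
Sadhukhan, T., M. Paul, and R. Dwivedi (2024). Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

\bibitem[Tropp(2016)]{Tropp}
Tropp, J.~A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In {\em High Dimensional Probability VII}, 173--202. Birkh\"auser.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem[Udell and Townsend(2019)]{UT}
Udell, M. and A. Townsend (2019). Why are big data matrices approximately low rank? {\em SIAM J. Math. Data Sci.} 1, 144--160.

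\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and J.~A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wendland(2005)]{Wendland}
Wendland, H. (2005). {\em Scattered Data Approximation}. Cambridge University Press.

\bibitem[Xiang et~al.(2023)]{XZWSS}
Xiang, Y., T. Zhang, X. Wang, A. Shojaie, and N. Simon (2023). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. {\em J. Mach. Learn. Res.} 24(228), 1--38. Our comparisons refer to the May 2021 version, arXiv:2105.01874.

\bibitem[Xu(2018)]{Xu}
Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In {\em ICML}.

\end{thebibliography}

\end{document}
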